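# Jump-Starting Without a Curriculum: The Cost of Random Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Jump-Start Reinforcement Learning (JSRL) lets a guide-policy begin each episode and then hands control to a learner. Its guarantee relies on a curriculum that moves the hand-over backward in time, yet in experiments a random hand-over works nearly as well. We determine what the order is worth under function approximation, for learners that fit their stored returns by least squares and act greedily. For a convex value class of dimension $d$, random switching needs about $d^2$ episodes where the curriculum needs about $d$. For a convex class with metric entropy $Kr^{-p}$ at scale $r$, it needs about $K^{4/(2-p)}$ episodes where the curriculum needs about $K$. The upper bounds hold for every rule that breaks ties as a function of the stored data, and lower bounds show that the exponents are exact for this family of learners. At $p=2$, or without convexity, random switching can be exponential in the horizon while the curriculum remains polynomial.

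## 1. Introduction

A prior policy can make exploration easy by bringing the agent to useful states. JSRL (Uchendu et al., 2023) does this by running a guide-policy for the first part of an episode and an exploration-policy for the rest. The hand-over time either follows a backward curriculum or is drawn at random in each episode. The two variants reach similar final performance in many experiments, and Uchendu et al. suggest that seeing good states matters more than the order in which they are seen.

Their analysis, however, depends on the order. Under the curriculum, each step is trained after all later steps are frozen, so it faces an ordinary regression problem. Under random switching all steps change together, and the stored returns come from policies that are no longer in use. We therefore ask: how many more episodes does the same learner need once the curriculum is removed?

Our main observation is that the answer depends on two time scales. After about $n$ hand-overs at a step, the size of its dataset is random to within $\sqrt n$. The distribution of its decisions therefore cannot change in much less than $\sqrt n$ hand-overs. Meanwhile, least squares over a convex class of effective dimension $D$ absorbs new returns accurately over stretches of more than $D$ hand-overs. Random switching succeeds when $D\ll\sqrt n$, whereas the curriculum needs only $D\ll n$.

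The table gives the resulting numbers of episodes, omitting logarithms and polynomial factors in the horizon $H$, the coverage coefficient, the number of actions and the inverse accuracy.

| Value class | Curriculum (known upper bound) | Random switching (worst case) |
|---|---|---|
| Convex, dimension $d$ | $d$ | $d^2$ |
| Convex, entropy $Kr^{-p}$ with $p<2$ | $K$ | $K^{4/(2-p)}$ |
| Convex, entropy $\mathrm{poly}(H)\,r^{-2}$ | $\mathrm{poly}(H)$ | $2^{\Omega(H)}$ |
| Two functions | $\mathrm{poly}(H)$ | $2^{\Omega(H)}$ |

## 2. Related Work

**Rolling in with a guide.** The guarantee of Uchendu et al. (2023) follows Policy Search by Dynamic Programming (Bagnell et al., 2003). It covers general function approximation, but only the backward order. We keep their coverage assumption and analyze the random order.

**Greedy Monte Carlo control.** In the tabular case, our learner is a version of Monte Carlo exploring starts. Tsitsiklis (2002), Wang et al. (2022) and Oliviers & Vinnicombe (2026) study its asymptotic convergence. Chen et al. (2024) give finite-sample bounds for a tabular variant that evaluates each policy on fresh data. The planner BRUE (Feldman & Domshlak, 2014) keeps old returns and updates one step per episode, and its bounds are exponential in the horizon. We allow both old returns and infinite-dimensional value classes.

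**Regularized policy iteration with replay.** Small regret at each state implies a good policy (Even-Dar et al., 2009). Lazic et al. (2021) and Peng et al. (2026) build on regret minimization with a replay buffer and function approximation, using entropy regularization to stabilize the policy. To our knowledge, no finite-sample guarantee was known for the unregularized greedy policy in this setting.

**Stability from sampling.** Random subsampling can stabilize follow-the-leader over finitely many actions (van Erven et al., 2014; Li & Tewari, 2018). Haghtalab et al. (2022) use Poissonization to prove stability of an online learner. Lemma A.1 applies these ideas, and we combine it with the be-the-leader inequality (Kalai & Vempala, 2005). The main new ingredients are Lemma A.3, which bounds how quickly the least-squares error moves, and the matching lower bound.

## 3. Preliminaries

We consider an episodic Markov decision process (MDP) with horizon $H$, a finite state space and $A$ actions. Rewards are nonnegative, and the total reward from any state is at most $1$. For a policy $\pi$, let $V_h^\pi$ and $Q_h^\pi$ be its value functions and $d_h^\pi$ its state distribution at step $h$. Let $\pi^\star$ be optimal, and put $\mathrm{SubOpt}(\pi)=\mathbb E_{s_1}[V_1^\star(s_1)-V_1^\pi(s_1)]$.

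The learner has a fixed guide-policy $\pi^g$ and closed classes $\mathcal F_1,\dots,\mathcal F_H$ of functions from state-action pairs to $[0,1]$.

**Assumption 3.1 (Coverage).** There is a map $\phi$ such that every $f\in\mathcal F_h$ depends on $s$ only through $\phi(s)$, and $d_h^{\pi^\star}(\phi(s))\le C\,d_h^{\pi^g}(\phi(s))$ for all $s,h$.

**Assumption 3.2 (Realizability).** If a deterministic policy $\pi$ is greedy at each step for some member of that step's class, then $Q_h^\pi\in\mathcal F_h$ for all $h$.

Let $\mathcal N(\mathcal F,r)$ be the size of the smallest subset of $\mathcal F$ that is an $r$-net in the supremum norm. We say that the classes have *entropy $(K,p)$*, where $K\ge1$ and $p>0$, if
$$\log\mathcal N(\mathcal F_h,r)\le Kr^{-p}\qquad\text{for all }h\text{ and }0<r\le1.$$

## 4. Jump-Starting in Random Order

We first explain why old returns cause difficulty, then state the algorithm and the results. Proofs are in the appendix.

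### 4.1 Learning From Stale Returns

Under random switching, regression estimates the *average* of the past $Q$-functions. Accurate averages do not by themselves give good decisions. Suppose two actions each fail during a fraction $\beta$ of training, at disjoint times. Their averages are equal, so a greedy learner may choose each one exactly when it fails. The state then fails a fraction $2\beta$ of the time. Repeated at every step, this turns an exponentially small error into a constant one.

This doubling requires decisions at different steps to be synchronized. Sampling noise prevents synchronization over short periods. Over long periods, the estimates have time to separate the two actions. The analysis identifies when these two effects together cover all periods.

### 4.2 Algorithm

Each step $h$ has a buffer $\mathcal D_h$, which is an unordered multiset of triples $(s,a,y)$. A *greedy least-squares learner* maps this buffer to a function and a policy satisfying
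$$\hat f_h\in\arg\min_{f\in\mathcal F_h}\sum_{(s,a,y)\in\mathcal D_h}(f(s,a)-y)^2,\qquad \pi_h(s)\in\arg\max_a\hat f_h(s,a).$$
Ties in both choices may be broken by any function of $\mathcal D_h$.

> **Algorithm 1: JSRL with a greedy least-squares learner**
>
> Start with empty buffers. For episodes $t=1,\dots,T$, where $T=nH$:
> 1. Compute the policy $\pi^t$ from the current buffers.
> 2. Choose a hand-over step $h$. The *curriculum* uses $H,H-1,\dots,1$ for $n$ episodes each. *Random switching* draws $h$ uniformly and independently.
> 3. Follow $\pi^g$ before step $h$, take a uniform action at step $h$, and follow $\pi^t$ afterward.
> 4. Draw $y\in\{0,1\}$ with mean equal to the return from step $h$. Add $(s_h,a_h,y)$ to $\mathcal D_h$.

As in the theoretical algorithm of Uchendu et al., only the hand-over step receives a sample. In a success-or-failure task, $y$ is the return itself.

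### 4.3 Theoretical Analysis

We address two questions: *For which value classes can the curriculum be dropped? What does dropping it cost?*

The baseline is the known analysis of the curriculum. With $n$ i.i.d. samples and a realizable target, least squares has expected squared error $O(r+(1+\log\mathcal N(\mathcal F,r))/n)$ for every $r$ (see Györfi et al., 2002, Chapter 11). The performance difference lemma then bounds the expected suboptimality of the final policy by
$$O\big(H\sqrt{CA}\,(K/n)^{1/(2+2p)}\big).\tag{1}$$
So a number of episodes linear in $K$ suffices, for every $p$ and without convexity. Random switching has no such general guarantee.

**Theorem 4.1.** *For every $H$ there is a deterministic MDP satisfying Assumptions 3.1 and 3.2, with $C=1$, $A=2$ and $|\mathcal F_h|=2$, for which the following holds. Under random switching with ties broken in a fixed order, with probability tending to one as $H\to\infty$, the first $(5/4)^H$ policies all have suboptimality $1$.*

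In this example the average of past $Q$-functions leaves the class. The next assumption prevents that.

**Assumption 4.2 (Convexity).** Each $\mathcal F_h$ is convex.

For classes of entropy $(K,p)$, define the effective dimension
$$D=K^{2/(2+p)}\,n^{p/(2+p)}.$$
For $p<2$, the usual squared-error rate of least squares is $D/n$. Our main result shows that random switching is controlled by $D^2/n$.

**Theorem 4.3.** *Suppose Assumptions 3.1, 3.2 and 4.2 hold, and the classes have entropy $(K,p)$ with $p<2$. Under random switching, every greedy least-squares learner satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{SubOpt}(\pi^t)\le c_p\,H\left(\frac{H(CA)^4D^2\log(3n)}{n}\right)^{1/5},$$
*where $c_p=O(1/(2-p))$.*

**Corollary 4.4.** *Under these assumptions, a uniformly chosen iterate has expected suboptimality at most $\varepsilon$ after*
$$T=\tilde O\Big(H\,K^{4/(2-p)}\big(H^6C^4A^4/\varepsilon^5\big)^{(2+p)/(2-p)}\Big)$$
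*episodes. If each $\mathcal F_h$ lies in a linear space of dimension $d$, then $T=\tilde O(d^2H^7C^4A^4/\varepsilon^5)$ suffices.*

The result covers linear models with arbitrary convex constraints. It also covers Hölder classes whose smoothness exceeds half the input dimension. The learner never discards data and needs no temperature, step size or performance threshold.

The dependence on $d$ and $K$ cannot be improved for this family of learners.

**Theorem 4.5.** *For every sufficiently large $H$, put $n=2^H$. There are an MDP with two actions and binary returns, a guide with $C=1$, convex classes containing $Q^\pi$ for every policy $\pi$, and a greedy least-squares learner such that:*

1. *The classes have dimension at most $3H^5\sqrt n$. For every $p\in(0,2]$ they have entropy $(K,p)$ with $K=O_p(H^{20}n^{(2-p)/4})$.*
2. *Under random switching, with probability tending to one as $H\to\infty$, all of $\pi^1,\dots,\pi^{nH}$ have suboptimality at least $1/10$.*

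Thus $d^2/\mathrm{poly}(H)$ episodes can be insufficient, and so can $K^{4/(2-p)}/\mathrm{poly}(H)$. Taking $p=2$ gives $K=\mathrm{poly}(H)$. By (1), the same learner then solves this instance in polynomially many episodes under the curriculum, while random switching needs exponentially many.

## 5. Conclusion

Whether the order of hand-overs matters depends on the value class. For convex classes with entropy exponent below two, the presence of good starting states is enough for polynomial sample complexity. In finite dimension, the worst-case price is that the dimension is squared. For larger or nonconvex classes, the curriculum can give an exponential advantage.

## 6. Limitations

Theorem 4.5 uses tie-breaking that depends on the buffer size. A particular rule, such as choosing the minimum-norm solution, might achieve a better exponent. We do not claim that the powers of $H$, $C$, $A$ and $\varepsilon$ are optimal. We also assume exact realizability and exact least squares. Finally, we analyze Monte Carlo regression with one function per step. The experiments of Uchendu et al. use Bellman targets and a shared network trained on whole trajectories, which our results do not cover.

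## A. Appendix

### A.1 Proof of Theorem 4.1

We use a combination lock. At the good state, action $1$ continues and action $0$ leads to a dead state. The only reward is $1$, for action $1$ at the good state in step $H$. The guide plays $1$, so $C=1$. Let $\mathcal F_h$ consist of the zero function and the indicator of the pair (good, $1$). It contains the $Q$-function of every deterministic policy. Ties go to the zero function and to action $0$.

Step $h$ plays $1$ exactly when its labels at (good, $1$) contain more ones than zeros. New labels there are $0$ until all later steps play $1$, and are $1$ from then on. So the steps switch permanently, at episodes $\tau_H<\dots<\tau_1$. If $N_h(t)$ counts these labels after $t$ episodes, then
$$N_h(\tau_h)=2N_h(\tau_{h+1})+1.$$

Each episode causes a switch with conditional probability at most $1/(2H)$. By Markov's inequality, fewer than $H/2$ switches occur in the first $H^{3/2}$ episodes, with probability $1-o(1)$. By Chernoff and union bounds, also with probability $1-o(1)$, we have $N_h(t)\in[0.9,1.1]\cdot t/(2H)$ for all $h$ and all $t\ge H^{3/2}$. Then $\tau_{h+1}\ge H^{3/2}$ implies $\tau_h\ge1.6\,\tau_{h+1}$. Hence $\tau_1\ge H^{3/2}\,1.6^{H/2-1}\ge(5/4)^H$ for large $H$. Every policy through episode $\tau_1$ has value $0$. ∎

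### A.2 Upper Bound for Random Switching

#### A.2.1 Setup and Notations

Run the episodes at the arrival times of an independent Poisson process of rate $H$. Write $\pi(u)$ for the policy in force at time $u$. The expected time spent with $\pi^t$ during $[0,n]$ is $H^{-1}\Pr(\mathrm{Poisson}(T)\ge t)$. This is at least $1/(2H)$ for $t\le T$, since an integer Poisson mean is a median. Therefore
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{SubOpt}(\pi^t)\le\frac2n\,\mathbb E\int_0^n\mathrm{SubOpt}(\pi(u))\,du.\tag{2}$$

Write $z=(s,a)$ and $\rho_h=d_h^{\pi^g}\times\mathrm{Unif}$. The buffers can be generated from $H$ independent Poisson processes. The $h$-th has points $(u,z,\xi)$ with intensity $du\times\rho_h\times\mathrm{Unif}[0,1]$. Such a point adds $z$ to $\mathcal D_h$ with label $\mathbf 1\{\xi\le Q_h^{\pi(u)}(z)\}$. By backward induction, $Q_h^{\pi(u)}$ depends only on the processes of steps $h+1,\dots,H$.

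Fix $h$ and condition on those later processes. Drop $h$ from $\mathcal F_h$ and $\rho_h$. Then $q_u=Q_h^{\pi(u)}$ is a deterministic, piecewise constant curve in $\mathcal F$. The buffer $\eta_u$ is a Poisson process with independent increments and mean measure
$$\Lambda_u(z,1)=\rho(z)\int_0^uq_v(z)\,dv,\qquad\Lambda_u(z,0)=\rho(z)\int_0^u(1-q_v(z))\,dv.$$
The three lemmas below hold for every such curve.

We write $\eta_u[\psi]$ for the sum of $\psi$ over the buffer and $\Lambda_u[\psi]$ for its integral against $\Lambda_u$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $\rho$. We assume $K\le n$, and $c_p$ denotes constants of order $1/(2-p)$. Divide $[0,n]$ into $m$ windows $I_k=[u_{k-1},u_k]$ of length $w=n/m$. Abbreviate $\eta_{u_k}$ and $\Lambda_{u_k}$ by $\eta^k$ and $\Lambda^k$.

#### A.2.2 Looking Ahead by One Window

**Lemma A.1.** *There are numbers $\kappa_k\ge0$ with $\sum_k\kappa_k\le4w\log(1+m)$ such that, for every $u\in I_k$ and every $[0,1]$-valued function $X$ of the buffer,*
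$$\mathbb EX(\eta_u)\le(1+1/H)\,\mathbb EX(\eta^k)+2H\kappa_k.$$

*Proof.* Let $\kappa_k=\sum_{z,y}\big(\sqrt{\Lambda^k(z,y)}-\sqrt{\Lambda^{k-1}(z,y)}\big)^2$. Poisson laws with means $\lambda,\lambda'$ have Hellinger affinity $\exp(-(\sqrt\lambda-\sqrt{\lambda'})^2/2)$. Affinities multiply over independent coordinates, and $\Lambda^{k-1}\le\Lambda_u\le\Lambda^k$. So the laws $P,P'$ of $\eta_u,\eta^k$ satisfy
$$\sum(\sqrt P-\sqrt{P'})^2\le2(1-e^{-\kappa_k/2})\le\kappa_k.$$
The triangle inequality in $\ell_2$ gives $\sqrt{\mathbb EX(\eta_u)}\le\sqrt{\mathbb EX(\eta^k)}+\sqrt{\kappa_k}$. Square and use $(a+b)^2\le(1+1/H)a^2+(1+H)b^2$.

To bound the sum, fix $(z,y)$ and write $\Lambda^k(z,y)=\rho(z)w\lambda_k$. The increment $x_k=\lambda_k-\lambda_{k-1}$ lies in $[0,\min(1,\lambda_k)]$. Hence, when $\lambda_k>0$,
$$(\sqrt{\lambda_k}-\sqrt{\lambda_{k-1}})^2\le\frac{x_k^2}{\lambda_k}\le\frac{2x_k}{1+\lambda_k}\le2\log\frac{1+\lambda_k}{1+\lambda_{k-1}}.$$
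Multiply by $\rho(z)w$ and sum over $k,z,y$, using $\lambda_m\le m$. ∎

#### A.2.3 Motion of the Least-Squares Error

The next lemma is a routine chaining bound, in the offset form of Liang et al. (2015).

**Lemma A.2.** *Fix $u\le n$, $f_0\in\mathcal F$ and a function $b(z,y)$ with $|b|\le1$. Put $\psi_e=2eb-e^2$. Then*

(a) $\ \mathbb E\sup_{e\in\mathcal F-f_0}\big\{|(\eta_u-\Lambda_u)[\psi_e]|-\tfrac u2\|e\|_2^2\big\}\le c_pD$,

(b) $\ \mathbb E\sup_{g\in\mathcal F-\mathcal F}\big\{u\|g\|_1-4\eta_u[|g|]\big\}\le c_pD$.

*Proof.* If $|\lambda g|\le1$, then $\log\mathbb Ee^{\lambda(\eta_u-\Lambda_u)[g]}=\Lambda_u[e^{\lambda g}-1-\lambda g]\le\lambda^2\Lambda_u[g^2]$. So for $\lambda>0$ and a finite set $\mathcal G$ of such functions,
$$\mathbb E\max_{g\in\mathcal G}\big\{|(\eta_u-\Lambda_u)[g]|-\lambda\Lambda_u[g^2]\big\}\le\frac{\log(2|\mathcal G|)}{\lambda}.\tag{3}$$

(a) We have $|\psi_e|\le3|e|$ and $|\psi_e-\psi_{e'}|\le4|e-e'|$. Put $r_0=(K/n)^{1/(2+p)}$, so that $nr_0^2=Kr_0^{-p}=D$. Take nets at scales $r_j=2^{-j}r_0$, stopping at the first $r_j\le r_0^2$. Let $e^j$ be the approximation of $e$ in the $j$-th net. We split $\psi_e$ into its coarsest approximation, the successive differences, and a remainder.

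For the coarsest term, apply (3) with $\lambda=1/36$. Since $\Lambda_u[\psi_{e^0}^2]/36\le\frac u2\|e\|_2^2+D/2$, this term contributes $O(D)$ after the offset is subtracted.

There are at most $\exp(2Kr_j^{-p})$ differences $\psi_{e^j}-\psi_{e^{j-1}}$, each bounded by $12r_j$. Since $r_j\ge r_0^2/2$, we have $Kr_j^{-p}\le4n$. Thus (3) applies with $\lambda=\sqrt{Kr_j^{-p}/n}\,/(24r_j)$ and gives a contribution
$$O\big(r_j\sqrt{nKr_j^{-p}}\big)=O\big(D\,2^{-j(1-p/2)}\big).$$
These sum to at most $c_pD$. The remainder is bounded pointwise by $4r_0^2$, so it contributes at most $8nr_0^2=8D$.

(b) Fix $r\in(0,1]$. Take an $r/4$-net of $\mathcal F-\mathcal F$ of log-size $O(Kr^{-p})$. If $g'$ approximates $g$, then
$$\{|g|>r\}\subseteq\{|g'|>3r/4\}\subseteq\{|g|>r/2\}.$$
Apply (3) with $\lambda=1/2$ to the indicators of the middle sets. Together with the trivial bound $n$, this gives
$$\mathbb E\sup_g\big\{u\rho(|g|>r)-2\eta_u(|g|>r/2)\big\}=O\big(\min(n,Kr^{-p})\big).$$
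The minimum is at most $n^{p/(2+p)}(Kr^{-p})^{2/(2+p)}=Dr^{-2p/(2+p)}$. Integrating over $r\in(0,1]$ proves (b), because $p<2$. ∎

Let $\hat f_k$ be the fitted function at time $u_k$. Define
$$\bar q_k=\frac1{u_k}\int_0^{u_k}q_u\,du,\qquad e_k=\hat f_k-\bar q_k,\qquad\Delta_k=u_ke_k-u_{k-1}e_{k-1},$$
with $e_0=0$. Bounding the two terms of $\Delta_k$ separately gives $\sqrt{nD}$, which is too large for windows shorter than $\sqrt n$. The following lemma improves this to about $\sqrt{wD}$ on average.

**Lemma A.3.** $\ \sum_{k=1}^m\mathbb E\|\Delta_k\|_1\le c_p\big(\sqrt{mnD}+mD\big)$.

*Proof.* Let $L_k(f)=\eta^k[(f-y)^2]$ and
$$\Gamma_k=L_k(\bar q_k)-L_k(\hat f_k)=\eta^k[2e_k(y-\bar q_k)-e_k^2].$$
Convexity gives $\bar q_k\in\mathcal F$, so $\Gamma_k\ge0$. With $b=y-\bar q_k$ we have $\Lambda^k[\psi_e]=-u_k\|e\|_2^2$. Lemma A.2(a) therefore yields
$$\mathbb E\big[\Gamma_k+\tfrac{u_k}2\|e_k\|_2^2\big]\le c_pD.\tag{4}$$

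Let $q^{(k)}$ be the average of $q_u$ over $I_k$, and put $\alpha=1/k$. Define
$$\tilde f_k=(1-\alpha)\hat f_{k-1}+\alpha q^{(k)}=\bar q_k+(1-\alpha)e_{k-1},\qquad g_k=\hat f_k-\tilde f_k.$$
Then $\tilde f_k\in\mathcal F$ and $\Delta_k=u_kg_k$. First-order optimality of $\hat f_k$ over the convex set $\mathcal F$ gives
$$\eta^k[g_k^2]\le L_k(\tilde f_k)-L_k(\hat f_k)=\Gamma_k-\big(L_k(\bar q_k)-L_k(\tilde f_k)\big).\tag{5}$$

For $k=1$ the last bracket is zero. For $k\ge2$, write $e=e_{k-1}$ and $v=q^{(k)}-\bar q_{k-1}$, so that $\bar q_k=\bar q_{k-1}+\alpha v$. The bracket equals
$$(1-\alpha)\,\eta^k\big[2e(y-\bar q_k)-(1-\alpha)e^2\big].$$
In this sum, the points that arrived before $I_k$ contribute $\Gamma_{k-1}-\alpha\eta^{k-1}[2ev-e^2]$. The new points are independent of $e$, and their contribution has conditional mean
$$w(1-\alpha)\,\rho[2ev-e^2]=\alpha\Lambda^{k-1}[2ev-e^2].$$
Lemma A.2(a) with $b=v$, combined with (4), gives $\mathbb E|(\eta^{k-1}-\Lambda^{k-1})[2ev-e^2]|\le c_pD$. Multiply (5) by $u_k$, and use $u_k(1-\alpha)=u_{k-1}$ and $\alpha u_{k-1}\le w$. We obtain
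$$u_k\,\mathbb E\eta^k[g_k^2]\le u_k\,\mathbb E\Gamma_k-u_{k-1}\,\mathbb E\Gamma_{k-1}+c_pwD.$$
This telescopes, and (4) gives $\sum_ku_k\mathbb E\eta^k[g_k^2]\le c_pnD$.

Finally, Lemma A.2(b) and Cauchy–Schwarz give
$$\mathbb E\|\Delta_k\|_1\le4\,\mathbb E\eta^k[|g_k|]+c_pD\le4\sqrt{u_k\,\mathbb E\eta^k[g_k^2]}+c_pD.$$
Sum over $k$ and apply Cauchy–Schwarz once more. ∎

#### A.2.4 Proof of Theorem 4.3 and Corollary 4.4

Put $\theta=(H(CA)^4D^2\log(3n)/n)^{1/5}$. We may assume $\theta\le1$, since otherwise the claim is trivial. Then $D\le n$, and hence $K\le n$.

Fix a state $s$ in the support of $d_h^{\pi^\star}$, and let $a^\star$ be an action that $\pi^\star$ takes there. Let $a_k$ be the learner's action at $s$ at time $u_k$. Put $S_k=u_k\hat f_k(s,\cdot)$, with $S_0=0$. Since $a_k$ maximizes $S_k$,
$$\sum_k(S_k-S_{k-1})(a_k)\ge\sum_k(\max S_k-\max S_{k-1})\ge S_m(a^\star).$$
Also $S_k-S_{k-1}=\int_{I_k}q_u(s,\cdot)\,du+\Delta_k(s,\cdot)$. It follows that
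$$\sum_k\int_{I_k}q_u(s,a_k)\,du\ge\int_0^nq_u(s,a^\star)\,du-2\sum_k\max_a|\Delta_k(s,a)|.\tag{6}$$

For each $u$, apply Lemma A.1 to $X=V_h^\star(s)-q_u(s,\pi_h(s))$, viewed as a function of the buffer that determines $\pi_h$. Integrating over $u$ and using (6) gives
$$\mathbb E\int_0^n\!\big(V_h^\star-V_h^{\pi(u)}\big)(s)\,du\le\Big(1+\frac1H\Big)\Big(\int_0^n\!\big(V_h^\star(s)-q_u(s,a^\star)\big)du+2\sum_k\mathbb E\max_a|\Delta_k(s,a)|\Big)+8Hw^2\log(1+m).$$
Here $V_h^\star(s)-q_u(s,a^\star)$ is the expectation of $V_{h+1}^\star-V_{h+1}^{\pi(u)}$ at the next state. By Assumption 3.1, the average of $\max_a|\Delta_k(s,a)|$ under $d_h^{\pi^\star}$ is at most $CA\|\Delta_k\|_1$.

Now average over $(s,a^\star)$ under $\pi^\star$ and remove the conditioning on later steps. Let $R_h$ be the resulting left-hand side, with $R_{H+1}=0$. Lemma A.3 gives
$$R_h\le(1+1/H)\big(R_{h+1}+c_pCA(\sqrt{mnD}+mD)\big)+8Hw^2\log(1+m).$$
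Since $(1+1/H)^H\le3$,
$$\frac{R_1}n\le c_pH\left(CA\sqrt{\frac{mD}n}+CA\,\frac{mD}n+\frac{Hn\log(1+m)}{m^2}\right).$$

Take $m=\lceil m_0\rceil$, where
$$m_0=\frac{\theta^2n}{(CA)^2D}=\sqrt{\frac{Hn\log(3n)}{\theta}}\in[1,n].$$
Each of the three terms is then at most $2\theta$. With (2), this proves Theorem 4.3.

The first part of Corollary 4.4 follows from $D^2/n=K^{4/(2+p)}n^{-(2-p)/(2+p)}$. In dimension $d$, a volume argument gives $\log\mathcal N(\mathcal F,r)\le d\log(3/r)$. So we may take $p=1/\log(3n)$ and $K=2d\log(3n)$. Then $D\le2K$ and $c_p=O(1)$, which proves the second part. ∎

### A.3 Proof of Theorem 4.5

We implement the doubling described in Section 4.1. The class allows more noise to be fitted elsewhere when two action values are equal. Least squares then keeps those values exactly tied.

**The MDP.** Put $u_0=H^{20}$. The actions are $0$ and $1$. An episode starts in one of seven components, chosen uniformly. Ending an episode means entering an absorbing state with no reward.

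- *Five chains.* Each has states $x_1,\dots,x_H$ and exits $o_2,\dots,o_H$, and starts at $x_1$. At $x_h$ with $h<H$, action $0$ leads to $x_{h+1}$ and action $1$ leads to $o_{h+1}$. Both actions pay $1$ at $x_H$. At an exit, action $0$ pays $1$, action $1$ pays $0$, and the episode ends.
- *A bandit.* There are $10u_0$ equally likely initial states, each behaving like an exit.
- *Coins.* Let $\mathcal I=\{i\in\mathbb N:u_0/8\le4^i\le n\}$, so $|\mathcal I|\le H$. Block $i\in\mathcal I$ has $d_i=2^iH^5$ states. A block and then a state in it are chosen uniformly. The state never changes, and at step $H$ it pays a fair coin flip regardless of the actions.

The guide always plays $0$. It is optimal, so $C=1$, and it never visits an exit.

**The classes.** Put $\nu_i=4^i/(7|\mathcal I|d_i)$ and $\delta_i=1/(24\sqrt{\nu_i})$. Note that $\nu_i\ge2^i/(7H^6)\ge H^4/21$. For a function $f$ at step $h$, let $\gamma(f)$ be the largest value of $|f(x_h,0)-f(x_h,1)|$ over the five chains. The class $\mathcal F_h$ consists of all $[0,1]$-valued functions that vanish at the absorbing state and satisfy
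$$f(c,0)=f(c,1),\qquad|f(c,0)-\tfrac12|\le\delta_i\,(1-\gamma(f))$$
for every coin $c$ in every block $i$.

This class is closed and convex. It contains every $Q_h^\pi$, because coins have value $1/2$. Its dimension is at most $20+20u_0+\sum_id_i\le3H^5\sqrt n$. Gridding each coordinate gives
$$\log\mathcal N(\mathcal F_h,r)\le(20+20u_0)\log\frac2r+\sum_id_i\log\Big\lceil\frac{2\delta_i}r\Big\rceil=O_p\Big(u_0+\sum_id_i\delta_i^p\Big)\,r^{-p}.$$
For $p\le2$ we have $d_i\delta_i^p\le7H^{11}2^{i(1-p/2)}\le7H^{11}n^{(2-p)/4}$. This proves part 1.

**The learner.** On the circle $\mathbb R/\mathbb Z$, choose arcs $B_2,\dots,B_H$ of lengths $|B_h|=2^{-h}$, at least $1/(2H)$ apart. If the buffer of step $h$ has size $N$, the *phase* of chain $j$ at that step is $\sqrt N/H^3+j/5\pmod 1$. Consider the following script:

- At $o_h$, play $1$ exactly when $N\ge u_0$ and the phase lies in $B_h$. We then call the exit *faulty*.
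- At $x_h$ with $h<H$, play $1$ exactly when the phase is within $4/H^2$ of $B_{h+1}$.
- At a bandit state with no data, play $1$.

The learner selects a least-squares solution with $\gamma=0$ whenever one exists. It assigns value $0$ to both actions at exits and unseen bandit states, where there are no data. It breaks these ties according to the script.

It suffices to study the process in which the script is always followed, and to show that with high probability a solution with $\gamma=0$ exists at every step and time. By induction on episodes, the learner then coincides with that process.

**Counting labels.** Consider the buffers after $t\le nH$ episodes, and put $u=t/H$. We use Freedman's (1975) inequality: a martingale with increments bounded by $1$ and predictable variation at most $V$ deviates by $x$ or more with probability at most $2\exp(-x^2/(2V+2x/3))$.

Apply it to the buffer sizes, the numbers of labels and of zero labels at each pair $(x_h,a)$, and the numbers of hand-overs at step $h$ while $o_h$ is faulty. Each count increases with conditional probability at most $1/H$ per episode. By a union bound, with probability $1-o(1)$ all of them stay within $H\sqrt{\max(u,u_0)}$ of their compensators for all $t\le nH$. We work on this event.

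If $u<u_0/2$, every buffer has size below $u_0$. No exit has been faulty, so all chain labels equal $1$, and a solution with $\gamma=0$ exists.

Now let $u\ge u_0/2$. Every buffer size satisfies $|\sqrt N-\sqrt u|\le2H$, so the phases of a chain at any two steps differ by at most $4/H^2$. The arcs are more than $8/H^2$ apart. Hence each chain has at most one faulty exit, and the script leads to it from every earlier chain state. A label at $(x_h,1)$ is therefore zero exactly when $o_{h+1}$ is faulty. A label at $(x_h,0)$ is zero exactly when one of $o_{h+2},\dots,o_H$ is faulty.

Fix a chain, and let $F_l$ be the number of the first $t$ episodes in which $o_l$ is faulty. The number of these that hand over at step $l$ has compensator $F_l/H$. It equals the number of integers in $[u_0,N)$ whose phase lies in $B_l$, where $N=|\mathcal D_l|$. That number is $2^{-l}(N-u_0)_++O(H^3\sqrt u)$. Indeed, each of the $O(\sqrt u/H^3)$ complete revolutions of the phase contributes an error $O(H^6)$, and the two incomplete ones have length $O(H^3\sqrt u)$. Thus
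$$F_l/H=2^{-l}(u-u_0)_++O(H^3\sqrt u).$$

Let $N_a$ and $Z_a$ count the labels and the zero labels at $(x_h,a)$. Both $N_a$ have compensator $u/14$. For $h<H$, the compensators of $Z_0$ and $Z_1$ are $\sum_{l\ge h+2}F_l/(14H)$ and $F_{h+1}/(14H)$. For $h=H$ both $Z_a$ vanish. Since $2^{-(h+1)}-\sum_{l=h+2}^H2^{-l}=1/n$, we obtain
$$|Z_0-Z_1|+|N_0-N_1|=O(H^4\sqrt u).\tag{7}$$

**Least squares keeps the ties.** Compare a function having $\gamma(f)=\gamma>0$ with the best function having $\gamma(f)=0$. On one chain, separating the two action values by at most $\gamma$ lowers the squared loss by at most
$$2\gamma\,\frac{N_0N_1}{N_0+N_1}\left|\frac{Z_0}{N_0}-\frac{Z_1}{N_1}\right|\le2\gamma\big(|Z_0-Z_1|+|N_0-N_1|\big).$$
By (7), the total gain on the chains is $O(\gamma H^4\sqrt u)$.

On the coins, shrinking the permitted intervals cannot lower the loss. Take the block $i$ with $4^i\le u<4^{i+1}$. For a coin $c$ in it, let $n_c$ be its number of labels and let $W_c=\sum(y-1/2)$ over those labels. The count $n_c$ is binomial with mean in $[\nu_i,4\nu_i]$. Given the counts, the $W_c$ are independent, and the Paley–Zygmund inequality gives $\Pr(|W_c|\ge\sqrt{n_c}/4)\ge3/16$.

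Chernoff and union bounds now show that, with probability $1-o(1)$, the following hold at every step and every such time. All $n_c$ in the block lie in $[\nu_i/4,9\nu_i]$, and at least $d_i/8$ of its coins satisfy $|W_c|\ge\sqrt{n_c}/4$. The union is over $2^{O(H)}$ events, each with failure probability $e^{-\Omega(H^4)}$.

For each of these coins, $|W_c|\ge2\delta_in_c$ and $\delta_i|W_c|\ge1/192$. Its loss at the value $1/2+g$ is $n_cg^2-2gW_c$ plus a constant. On $|g|\le\delta_i$ this is monotone, with slope at least $|W_c|$ in absolute value. Shrinking the interval by the factor $1-\gamma$ therefore raises the minimum by at least $\gamma/192$. The total increase on the coins is at least
$$\gamma d_i/1536=\Omega(\gamma H^5\sqrt u).$$
For large $H$ this exceeds the gain on the chains. So every least-squares solution has $\gamma=0$, and the learner follows the script.

**Suboptimality.** If $u\le2u_0$, the first buffer has at most $3u_0$ entries. At least $7/10$ of the bandit states are unseen, so the suboptimality is at least $1/10$. If $u>2u_0$, the second buffer has at least $u_0$ entries. The five phases at step $2$ are equally spaced and $|B_2|=1/4$, so $o_2$ is faulty in some chain. That chain has value $0$ instead of $1$, and the suboptimality is at least $1/7$. This proves part 2. ∎
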